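\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\coni}{coni}

\title{Solution Graphs of Quadratic Program Networks\\ via Sign Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main structural theorem on Quadratic Program Networks, due to Laine, states that every solution graph of an acyclic network, and hence its set of equilibria, is a finite union of not-necessarily closed polyhedral regions. A short, self-contained proof is given here. One test direction is chosen for each sign pattern of the linear parts of a node's constraints. Wherever the constraints keep their signs, local optimality then amounts to a fixed finite list of affine inequalities. No multipliers, polyhedral duality, or subproblems on separate pieces of the feasible set are used. The proof also avoids a closure step of the original argument, which is shown to fail on a three-node network. One further inequality extends the theorem to nonconvex quadratic costs.

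\medskip
\noindent\textbf{Keywords:} Multilevel $\cdot$ Equilibrium $\cdot$ Quadratic Programming $\cdot$ Semilinear Sets
\end{abstract}

\section{Introduction}
\label{sec:intro}

The purpose of this article is to explain, by elementary means, why the equilibria of a network of quadratic programs have a polyhedral description. Mathematical Program Networks were introduced by Laine \cite{laine} as a common language for Nash games, multilevel programs, and mixtures of the two. They have since been used to model information structures in dynamic games \cite{interleaved}. Each node minimizes its cost locally, subject to the optimality of its children. The algorithms of \cite{laine} rest on one structural theorem \cite[Lemma 4.7 and Corollary 4.3]{laine}: if the costs are convex quadratics and the constraints are polyhedral, then the solution graphs and the equilibrium set are finite unions of polyhedral regions, which need not be closed.

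Results of this kind have a long history. For a single convex quadratic program with closed constraints, the statement belongs to the theory of polyhedral multifunctions \cite{robinson}. The feasible sets of linear bilevel programs were characterized in \cite{basu}. More recently, Sugishita and Carvalho \cite{sugishita} showed that the feasible set of a multilevel linear program is a finite union of sets defined by weak and strict linear inequalities. Their argument concerns global optima and uses piecewise linear value functions, so it does not cover local optima of quadratic costs.

For networks, the argument in \cite{laine} appears to be the only one available. It splits the feasible set of a node into polyhedra, replaces each by its closure, solves a parametric quadratic program on each closure by enumerating active sets, and recombines the answers over all subsets of the pieces. This takes six preliminary results, which draw on the optimality conditions of convex programming, the formula for the dual of an intersection of cones, the halfspace representation of finitely generated cones, and a theorem on closures of intersections. The argument also has a gap. Taking a closure does not commute with fixing the parameters of a node, and true equilibria can be lost in that step.

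The proof given here treats the feasible set as a whole. The signs of the constraints at a point determine the feasible directions there, and it suffices to test one direction of each sign pattern. Both facts are proved in a few lines, and no theorem about polyhedra is invoked. Both also have classical sources. Unions of polyhedra are partitioned into cells in order to compute their normal cones in \cite{adam}; see also \cite{henrion}. The induction in Lemma~\ref{lem:test} is the one behind Rockafellar's conformal decomposition \cite{rockafellar,muller}, with arbitrary representatives in place of elementary vectors. The contribution is to show that these two ideas suffice for the whole theorem, and that together with a rescaling inequality they also remove its convexity hypothesis.

Notation is fixed in Section~\ref{sec:notation}, and the networks are defined in Section~\ref{sec:formulation}. Section~\ref{sec:dev} contains the proof and its nonconvex extension. Section~\ref{sec:examples} gives two examples, the first of which exhibits the gap mentioned above. Section~\ref{sec:conclusion} concludes.

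\section{Basic Notation}
\label{sec:notation}

Write $[k]=\{1,\dots,k\}$. The closure of $X\subset\R^n$ is $\overline X$. The set of nonnegative linear combinations of elements of $X$ is $\coni(X)$, which always contains $\mathbf 0$. The \emph{sign pattern} of $\mathbf v\in\R^m$ is the vector $\sgn(\mathbf v)\in\{-1,0,1\}^m$ of the signs of its entries.

A \emph{polyhedral region} is the solution set of finitely many affine inequalities, each either weak or strict. A set is \emph{semilinear} if it is a finite union of polyhedral regions. By distributivity, a finite intersection of semilinear sets is semilinear.

\section{Formulation}
\label{sec:formulation}

The definitions in this section are those of \cite{laine}, with the variables available to a node recorded as a subspace.

\begin{definition}[MPN]
A Mathematical Program Network on $\R^n$ consists of a directed graph $([N],E)$ and, for each node $i\in[N]$, a cost $f^i:\R^n\to\R$, a feasible set $C^i\subset\R^n$, and a set of decision indices $J^i\subset[n]$. Node $j$ is a child of node $i$ when $(i,j)\in E$.
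\end{definition}

The graph is assumed to be acyclic, as in \cite{laine}. Let $D^i$ consist of $i$ and its descendants. Node $i$ may change the variables of the nodes in $D^i$, and treats all others as parameters. Its steps therefore lie in the subspace
\[
V^i:=\Big\{\dd\in\R^n : d_k=0 \text{ for all } k\notin\textstyle\bigcup_{j\in D^i}J^j\Big\}.
\]
Given a function $f$, a set $U$, and a subspace $V$, let $S(f,U,V)$ be the set of all $\x\in U$ for which there is an $\epsilon>0$ such that
\[
f(\x+\dd)\ge f(\x)\quad\text{whenever } \dd\in V,\ \|\dd\|<\epsilon,\ \x+\dd\in U .
\]

\begin{definition}[Solution graphs and equilibria]
The solution graphs of an MPN are defined from the childless nodes upward by
\begin{equation}\label{eq:graph}
U^i:=C^i\cap\bigcap_{j:(i,j)\in E}S^j,\qquad S^i:=S(f^i,U^i,V^i).
\end{equation}
The equilibria are the points of $S^*:=\bigcap_{i\in[N]}S^i$.
\end{definition}

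\subsection{Quadratic Program Networks}

\begin{definition}[QPN]
A Quadratic Program Network is an MPN in which each $C^i$ is a polyhedral region, and each $f^i$ is a quadratic function (a polynomial of degree at most two) that is convex along $V^i$.
\end{definition}

No closedness, boundedness, strict convexity, or constraint qualification is assumed. The sets $J^i$ may overlap and need not cover $[n]$.

\section{Development}
\label{sec:dev}

A single program is considered first. Fix a quadratic function $f$, a semilinear set $U\subset\R^n$, and a subspace $V$, and put $S:=S(f,U,V)$. The gradient of $f$ is affine, and
\begin{equation}\label{eq:taylor}
f(\x+\dd)-f(\x)=\ip{\nabla f(\x)}{\dd}+q(\dd),
\end{equation}
where the quadratic form $q$ does not depend on $\x$.

Stack all the affine functions appearing in a description of $U$ into one vector $\A\x+\bb$. Include the coordinates $x_1,\dots,x_n$ among them, so that $\A\dd=\mathbf 0$ only for $\dd=\mathbf 0$. A \emph{cell} is the set of all points $\x$ with a given pattern $\sgn(\A\x+\bb)$. There are finitely many cells, each is a polyhedral region, and $U$ is a union of cells. For $\x\in U$, the cone of feasible directions is
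\[
F(\x):=\{\dd\in V:\ \x+t\dd\in U \text{ for all sufficiently small } t>0\}.
\]

\begin{lemma}\label{lem:cone}
Let $\x\in U$ and $\dd\in V$.
\begin{enumerate}
\item[(a)] Whether $\dd\in F(\x)$ depends only on $\sgn(\A\x+\bb)$ and $\sgn(\A\dd)$.
\item[(b)] There is an $\epsilon>0$, independent of $\dd$, such that if $\|\dd\|<\epsilon$, then $\x+\dd\in U$ iff $\dd\in F(\x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\epsilon$ so that the nonzero entries of $\A\x+\bb$ keep their signs when $\x$ moves by less than $\epsilon$. For $t>0$ with $\|t\dd\|<\epsilon$,
\[
\sgn\big(\A(\x+t\dd)+\bb\big)_k=
\begin{cases}
\sgn(\A\x+\bb)_k & \text{if } (\A\x+\bb)_k\ne0,\\
\sgn(\A\dd)_k & \text{otherwise.}
\end{cases}
\]
The signs on the left decide whether $\x+t\dd\in U$. The right side involves only the two patterns in (a), and does not involve $t$. This gives both claims.
\end{proof}

Now pick one vector $\dd\in V$ for each pattern $\sgn(\A\dd)$ that occurs on $V$. The choice is arbitrary. Call the resulting finite set $T$, and define the \emph{test directions} at $\x\in U$ by
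\[
T(\x):=T\cap\overline{F(\x)}.
\]
By Lemma~\ref{lem:cone}(a), both $F(\x)$ and $T(\x)$ are constant on each cell contained in $U$.

\begin{lemma}\label{lem:test}
For every $\x\in U$, $F(\x)\subset\coni(T(\x))$.
\end{lemma}

\begin{proof}
For $\rr,\dd\in V$, write $\rr\preceq\dd$ if every nonzero entry of $\A\rr$ has the same sign as the corresponding entry of $\A\dd$. This relation is transitive. It is first shown that
\[
\dd\in\coni(\{\rr\in T:\rr\preceq\dd\})\qquad\text{for all }\dd\in V,
\]
by induction on the number of nonzero entries of $\A\dd$. If there are none, then $\dd=\mathbf 0$. Otherwise take $\rr\in T$ with $\sgn(\A\rr)=\sgn(\A\dd)$, and let $t>0$ be the least of the ratios $(\A\dd)_k/(\A\rr)_k$ over the nonzero entries. Then $\dd-t\rr\preceq\dd$, and $\A(\dd-t\rr)$ has fewer nonzero entries than $\A\dd$. Apply the induction hypothesis to $\dd-t\rr$ and add $t\rr$.

Now let $\dd\in F(\x)$ and $\rr\preceq\dd$. For every $\delta>0$, the vectors $\A(\rr+\delta\dd)$ and $\A\dd$ have the same sign pattern, so $\rr+\delta\dd\in F(\x)$ by Lemma~\ref{lem:cone}(a). Hence $\rr\in\overline{F(\x)}$.
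\end{proof}

\begin{lemma}\label{lem:convex}
Every $\x\in S$ satisfies
\begin{equation}\label{eq:test}
\ip{\nabla f(\x)}{\rr}\ge0\qquad\text{for all }\rr\in T(\x).
\end{equation}
If $f$ is convex along $V$, then every $\x\in U$ satisfying \eqref{eq:test} lies in $S$, and $S$ is semilinear.
\end{lemma}

\begin{proof}
If $\x\in S$ and $\dd\in F(\x)$, then $f(\x+t\dd)\ge f(\x)$ for small $t>0$, so $\ip{\nabla f(\x)}{\dd}\ge0$. This inequality extends to $\overline{F(\x)}$, which gives \eqref{eq:test}.

Suppose that $f$ is convex along $V$, that is, $q\ge0$ on $V$. If $\x\in U$ satisfies \eqref{eq:test}, then Lemma~\ref{lem:test} and \eqref{eq:taylor} give $f(\x+\dd)\ge f(\x)$ for all $\dd\in F(\x)$. Hence $\x\in S$ by Lemma~\ref{lem:cone}(b). Finally, on each cell contained in $U$, condition \eqref{eq:test} is a fixed finite list of affine inequalities in $\x$. So $S$ meets each cell in a polyhedral region.
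\end{proof}

\subsection{Quadratic Program Networks}

\begin{theorem}[{\cite[Lemma 4.7 and Corollary 4.3]{laine}}]\label{thm:main}
In an acyclic QPN, every solution graph $S^i$ and the equilibrium set $S^*$ are finite unions of not-necessarily closed polyhedral regions.
\end{theorem}

\begin{proof}
Order the nodes so that children precede their parents, and use induction. If the children of $i$ (possibly none) have semilinear solution graphs, then $U^i$ in \eqref{eq:graph} is semilinear, and so is $S^i$ by Lemma~\ref{lem:convex}. The set $S^*$ is a finite intersection of the sets $S^i$.
\end{proof}

\subsection{Nonconvex Costs}

The proof of Theorem~\ref{thm:main} is complete, and what follows is an extension. Without convexity, \eqref{eq:test} does not imply optimality. Nevertheless, optimality is still determined by the signs of the same functions. This could be approached through the second-order characterization of local minima of quadratic programs due to Majthay and Contesse \cite{majthay,contesse}; see also \cite[Proposition 5]{cui}. Comparing two points directly makes that theory unnecessary.

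\begin{lemma}\label{lem:general}
For every quadratic function $f$, the set $S$ is semilinear.
\end{lemma}

\begin{proof}
Subdivide the cells according to the signs of the affine functions $\x\mapsto\ip{\nabla f(\x)}{\rr}$, $\rr\in T$. This yields finitely many polyhedral regions. It suffices to show that if $\x\in S$ and $\y$ lies in the same region as $\x$, then $\y\in S$.

The two points share a cell, so $\y\in U$ and $F(\y)=F(\x)$. For each $\rr\in T(\x)$, the numbers $\ip{\nabla f(\x)}{\rr}$ and $\ip{\nabla f(\y)}{\rr}$ are both zero or both positive, by \eqref{eq:test}. Since $T(\x)$ is finite, there is a $c>0$ such that
\[
\ip{\nabla f(\y)}{\dd}\ge c\,\ip{\nabla f(\x)}{\dd}
\]
for all $\dd\in T(\x)$, and hence, by Lemma~\ref{lem:test}, for all $\dd\in F(\x)$. For such $\dd$, \eqref{eq:taylor} gives
\[
f(\y+c\dd)-f(\y)=c\,\ip{\nabla f(\y)}{\dd}+c^2q(\dd)\ \ge\ c^2\big(f(\x+\dd)-f(\x)\big).
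\]
The right side is nonnegative for all sufficiently short $\dd\in F(\x)$, by Lemma~\ref{lem:cone}(b) and $\x\in S$. Since $cF(\x)=F(\x)=F(\y)$, Lemma~\ref{lem:cone}(b) at $\y$ shows that $\y\in S$.
\end{proof}

\begin{theorem}\label{thm:general}
In an acyclic MPN with arbitrary quadratic costs $f^i$ and semilinear sets $C^i$, every $S^i$ and $S^*$ are semilinear.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:general} in place of Lemma~\ref{lem:convex} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}
\label{sec:examples}

Example~\ref{ex:tri} shows why the closure in Section~\ref{sec:dev} is applied to the cone $F(\x)$, after the parameters are fixed, and not to $U$. Example~\ref{ex:concave} illustrates the subdivision in Lemma~\ref{lem:general}. Neither is needed for the proofs.

\subsection{A Trilevel Network}

\begin{example}\label{ex:tri}
The following QPN is obtained by placing one linear node above the bilevel example of \cite[Section 6.1]{laine}. Here $\x\in\R^4$, and $x_1$ is a parameter for every node.
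\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Node & Cost & Feasible set & Private variable & Children\\
\hline\hline
1 & $4x_4-x_2$ & $\R^4$ & $x_2$ & $\{2\}$\\
2 & $\frac12(x_3-x_1)^2+\frac12(x_4-x_2)^2$ & $\R^4$ & $x_3$ & $\{3\}$\\
3 & $\frac12(x_4-x_3)^2$ & $\{\x:x_4\ge0\}$ & $x_4$ & $\varnothing$\\
\hline
\end{tabular}
\end{center}
\end{example}

The lowest solution graph is $S^3=\{\x:x_4=\max(x_3,0)\}$. Node 2 therefore seeks a point $(x_3,x_4)$ locally nearest to $(x_1,x_2)$ on a union of two rays. Considering the two open rays and their common endpoint gives, as in \cite{laine}, $U^1=S^2=P^1\cup P^2\cup P^3$ with
\begin{align*}
P^1&=\{\x: x_3=x_1<0,\ x_4=0\},\\
P^2&=\{\x: x_3=x_4=\tfrac12(x_1+x_2)>0\},\\
P^3&=\{\x: x_3=x_4=0,\ x_1\ge0,\ x_1+x_2\le0\}.
\end{align*}
When $x_1=0$, the points available to node 1 are those with $x_3=x_4=\frac12\max(x_2,0)$, and its cost at such a point is $|x_2|$. The origin is thus an equilibrium. This agrees with \eqref{eq:test}: for node 1, $F(\mathbf 0)$ consists of the rays through $(0,2,1,1)$ and $(0,-1,0,0)$, and the cost increases along both.

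The region $P^1$ has no point with $x_1=0$. Its closure, however, contains $(0,t,0,0)$ for every $t$, and the cost of node 1 there is $-t$. So the origin is not a local minimizer for node 1 over $\overline{P^1}$, nor over $\overline{U^1}$. According to Lemma 4.1, Lemma 4.4, and Corollary 4.1 of \cite{laine}, a local minimizer remains one when the feasible set is replaced by its closure, or by the closure of any piece touching the point. Those three statements therefore fail on this network, although every $C^i$ is closed.

The piecewise approach can be mended by using each piece only at the parameter values where its slice is nonempty. This requires an additional projection step, like the one used for linear value functions in \cite[Lemma 10]{sugishita}. The issue does not arise in Section~\ref{sec:dev}, since $F(\x)\subset V$ by definition.

\subsection{A Concave Node}

\begin{example}\label{ex:concave}
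Let $\x\in\R^2$, with $x_1$ a parameter.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Node & Cost & Feasible set & Private variable & Children\\
\hline\hline
1 & $x_1x_2-x_2^2$ & $\{\x:x_2\ge0\}$ & $x_2$ & $\varnothing$\\
\hline
\end{tabular}
\end{center}
\end{example}

Take $\A\x+\bb=\x$ and $T=\{(0,0),(0,1),(0,-1)\}$. Condition \eqref{eq:test} holds on the two rays $\{x_2=0,\ x_1\ge0\}$ and $\{x_1=2x_2\ge0\}$. Every point of the second ray, including the origin, is a strict maximizer in $x_2$. The solution graph is $\{x_2=0,\ x_1>0\}$. It is one of the regions cut out by the signs of $x_1$, $x_2$, and $x_1-2x_2$, in accordance with the proof of Lemma~\ref{lem:general}.

\section{Conclusion}
\label{sec:conclusion}

The polyhedral structure of QPN solution graphs was derived from the sign patterns of the constraints and a finite set of test directions. For convex costs, \eqref{eq:test} describes a solution graph explicitly, with at most one region per cell. For general quadratic costs, the signs of the same directional derivatives still determine optimality.

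The simplification concerns the proof and makes no claim about computation. The numbers of cells and test directions can be exponential, and they can grow at every level of the network. In the nonconvex case, one point of each region must still be checked for local optimality. Whether the test directions can be generated as needed within the equilibrium search of \cite{laine} is left for future work.

\end{document}
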